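# A Flux Perspective of Autonomous Flows: Exact Generation without Time Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine whether continuous normalizing flows need a time-dependent velocity. We prove that, in every dimension $d\ge 2$, any smooth positive probability density on $\mathbb R^d$ is carried exactly to any other by the time-one flow of a smooth, complete, time-independent vector field. The best previous construction in these dimensions gives only a Borel field, and our statement is false in dimension one. Instead of fixing a transport map and embedding it in a flow, we construct the total flux of mass and then choose the speed along its orbits. The obstruction to smoothness is removed by a local modification that uses the second dimension. The result also holds on spheres, and the field can be chosen compactly supported when the two densities agree outside a compact set. We deduce that autonomous neural ODEs with one hidden layer are universal in total variation, without augmenting the state.

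## 1 Introduction

Continuous normalizing flows (Chen et al., 2018) and flow matching (Lipman et al., 2023) generate data by integrating a learned velocity $v(t,x)$ from noise over a fixed time interval. Several recent models remove the time input and still produce good samples (Sun et al., 2025; Wang & Du, 2025; Balcerak et al., 2025). This raises a basic question of expressivity: can one regular field $v(x)$ carry a given noise distribution exactly to a given target in unit time?

The usual constructions do not answer it. They select a transport map and interpolate it with the identity, which gives a time-dependent velocity. This dependence can rarely be removed, because generic diffeomorphisms are not time-one maps of autonomous flows (Palis, 1974). De Nitti & Fernández-Real (2024) studied the autonomous transport problem and solved it with fields of low regularity. For $d\ge2$ their field is only Borel. To our knowledge, the existence of a continuous solution for general smooth densities has remained open, as has that of a Lipschitz or smooth one. Regularity matters here, since it makes the ODE well posed and lets a network approximate its flow.

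We solve this problem for smooth positive densities: **for $d\ge2$, a smooth complete autonomous field always exists** (Theorem 3). We make no assumption on tails, moments or modes. The restriction on the dimension is necessary (Proposition 1).

Our proof separates the curves along which mass moves from the speed at which it moves. If the densities differ arbitrarily far out, all curves can share a single endpoint, and a smooth speed is then determined. Otherwise we use a source and a sink, which demand incompatible speeds. We reconcile them in a region of very small mass. We then cancel the resulting error exactly, by reducing it to a linear equation in one variable.

## 2 Related Work

**Expressivity of neural ODEs.** Universality results for distributions use time-dependent weights (Elamvazhuthi et al., 2022; Ruiz-Balet & Zuazua, 2024). Adding coordinates removes topological obstructions (Dupont et al., 2019; Zhang et al., 2020), but an added coordinate can simply store the time. Autonomous networks have also been studied for the interpolation of finitely many points (Álvarez-López et al., 2024). We work with whole distributions in their original dimension.

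**Generation without time conditioning.** Nijkamp et al. (2019) use a fixed number of steps of a time-independent dynamics as a generator. Sahraee-Ardakan et al. (2026) interpret noise-agnostic diffusion models as Riemannian gradient flows of a singular energy. Wang et al. (2026) analyze stopping for static energies. These works concern particular training schemes and do not establish exact transport at a prescribed time.

**Autonomous transport.** The closest work is that of De Nitti & Fernández-Real (2024). On the line, they realize the monotone map by solving a linear functional equation, and generically obtain a Lipschitz field. In higher dimension they apply this construction on the rays of a Sudakov decomposition, which gives no regularity across rays. Their setting allows different supports, which we do not consider. For smooth densities of full support, we obtain $C^\infty$ fields.

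**Embedding maps in flows.** We rely on the deformation method of Moser (1965) and Dacorogna & Moser (1990). The infinite product in Appendix A.3 is the classical construction at a hyperbolic fixed point (Sternberg, 1957). The incompatibility between two fixed points is known as the Mather invariant (Kopell, 1970; Mather, 1974). Removing it gradually over many fundamental domains is an idea of Bonatti et al. (2008), who perturb the diffeomorphism to do so. Such a perturbation changes the transported density. Our main technical contribution is to undo this change exactly.

## 3 Limits of Previous Constructions

We first formalize the problem, and then show why the transport map cannot be fixed in advance.

### 3.1 Autonomous Flows

Smooth means $C^\infty$. We identify a measure with its density with respect to a reference volume. For a diffeomorphism $\Psi$, the pullback is $(\Psi^*\nu)(A)=\nu(\Psi(A))$. We write $\phi^v_t$ for the flow of a field $v$, and $vf$ for the derivative of a function $f$ along $v$. A field is *complete* if its flow exists for all real times.

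A *pair* $(\mu,\nu)$ consists of two smooth positive densities. Its difference and its log-ratio are
$$\sigma=\mu-\nu,\qquad R=\log(\mu/\nu).$$
We denote by $\sigma^+$ and $\sigma^-$ the positive and negative parts of $\sigma$.

**Definition 1 (Solution).** A field $v$ *solves* $(\mu,\nu)$ on an open set if it is smooth and complete there, and $(\phi_1^v)^*\nu=\mu$. In other words, $\phi_1^v$ pushes $\mu$ forward to $\nu$.

If $v$ solves $(\mu,\nu)$, then $\Psi^*v$ solves $(\Psi^*\mu,\Psi^*\nu)$. We may therefore deform both densities by the same diffeomorphism whenever convenient.

**Assumption 1 (Densities).** $\mu$ and $\nu$ are smooth positive probability densities.

### 3.2 The Necessity of Choosing the Transport Map

On the line, a flow can only realize the monotone transport map. The classical obstruction to embedding this map in a flow then applies. We recall the argument in Appendix A.2; see De Nitti & Fernández-Real (2024) for related examples.

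**Proposition 1 (Failure on the line).** There is a pair on $\mathbb R$ satisfying Assumption 1, with $\mu$ Gaussian, such that no complete $C^1$ field carries $\mu$ to $\nu$ in unit time.

A construction along prescribed rays faces this obstruction on every ray. We will instead use the freedom to choose the orbits.

**Assumption 2 (Dimension).** $d\ge2$.

## 4 Flux Analysis of Autonomous Flows

We introduce fluxes and clocks in Section 4.1. We use them to build flows with one source in Section 4.2, and with a source and a sink in Section 4.3. Section 4.4 combines the two cases.

### 4.1 Fluxes and Clocks

**Definition 2 (Flux and Moser map).** A *flux* is a smooth field $J$ with $\operatorname{div}J=\sigma$. Let $\rho_t=(1-t)\mu+t\nu$, and let $T_t$ be the flow of the time-dependent field $J/\rho_t$. If $T_t$ is a global diffeomorphism for all $t\in[0,1]$, we call $T=T_1$ the *Moser map* of $J$.

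Changing the reference volume multiplies $J$, $\mu$ and $\nu$ by the same positive function. It changes neither the orbits of $J$ nor $T$.

**Lemma 1 (Moser map).** The Moser map has the following properties.

1. $T^*\nu=\mu$.
2. $T(x)=\phi^J_{\ell(x)}(x)$ for a smooth function $\ell>0$. Moreover, $DT\,J=\kappa\cdot(J\circ T)$, where $\kappa=1+J\ell>0$.
3. Take coordinates $(y,u)$ in which the orbits are the $u$-lines, with reference volume $dy\,du$. If $J=j\,\partial_u$ and $\partial_uG=\nu$, then $G\circ T=G+j$.

Thus $T$ already moves points along time-independent curves. It remains to find a time-independent speed.

**Definition 3 (Clock).** A *clock* on an open union of orbits of $J$ is a smooth function $\Theta$ such that
$$J\Theta>0,\qquad \Theta\circ T=\Theta+1.$$

A clock maps each orbit diffeomorphically onto $\mathbb R$. Hence
$$v=J/(J\Theta) \tag{1}$$
is complete, has time-one map $T$, and solves the pair on the domain of the clock. A convex combination of clocks is again a clock, provided its smooth coefficients are constant on orbits.

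### 4.2 Transport from a Single Source

**Theorem 1 (Single source).** Under Assumptions 1 and 2 on $\mathbb R^d$, suppose that $\{\nu>\mu\}$ is unbounded. Then the pair has a solution with exactly one zero.

The proof, in Appendix A.3, deforms space so that every centered ball has more mass under $\mu$ than under $\nu$. There is then a flux pointing out of all these balls. Smoothness at the origin determines the speed, and no second endpoint constrains it.

### 4.3 Transport between a Source and a Sink

On the sphere $\mathbb S^d$, we use a source and a sink. Each determines a clock, and the two clocks differ by a periodic function on every orbit. The next result, proved in Appendix A.4, provides a source that can absorb any such difference on an open set of orbits.

**Proposition 2 (Absorbing source).** Under Assumptions 1 and 2 on $\mathbb S^d$, let $R(p)>0$ and $dR(p)\ne0$. Every neighborhood of $p$ contains a smoothly embedded closed ball $B$ with the following properties. There are a compact segment $\Sigma\subset\operatorname{int}B$, a nonempty open set $O\subset\partial B$, and a smooth field $v_0$ and a flux $J_0$ defined near $B$, such that:

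**(a)** $J_0$ is a positive multiple of $v_0$. It vanishes on $\Sigma$, points outward on $\partial B$, and every orbit in $B\setminus\Sigma$ reaches $\partial B$. For any global flux equal to $J_0$ on $B$, the Moser map satisfies $T^{-1}=\phi^{v_0}_{-1}$ on $B$.

**(b)** Let $\Sigma'$ be a compact set, possibly empty, disjoint from $B$. Let $v$ solve the pair on $\mathbb S^d\setminus(\Sigma\cup\Sigma')$. Suppose that on $B\setminus\Sigma$,
$$v=\frac{v_0}{1+v_0P},\qquad 1+v_0P>0,\qquad P\circ\phi^{v_0}_{-1}=P,$$
where $P$ is smooth and vanishes on the orbits that miss $O$. Then some field equal to $v$ outside $B$ solves the pair on $\mathbb S^d\setminus\Sigma'$.

The function $P$ need not be small. Exchanging $\mu$ and $\nu$ and reversing time gives an absorbing sink. In Appendix A.5, we construct a flux for which every orbit can be corrected at one of its two ends.

**Theorem 2 (Spheres).** Under Assumptions 1 and 2 on $\mathbb S^d$, the pair has a solution. If $\mu=\nu$ near a point $x_0$, the solution can be chosen to vanish near $x_0$.

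### 4.4 Existence in Euclidean Space

**Theorem 3 (Exact autonomous transport).** Under Assumptions 1 and 2 on $\mathbb R^d$, there is a smooth complete field $v$ such that $\phi_1^v$ pushes $\mu$ forward to $\nu$. If $\mu=\nu$ outside a compact set, $v$ can be chosen compactly supported.

If the densities differ arbitrarily far out, Theorem 1 applies to the pair or to its reverse. Otherwise we add a point at infinity and apply Theorem 2. Appendix A.6 gives the details.

## 5 Consequences for Generative Models

Because the solution is smooth, it can be approximated together with its derivatives, and this controls the generated density. Both corollaries are proved in Appendix A.6.

**Corollary 1 (Autonomous neural ODEs).** Let $d\ge2$, let $\mu$ and $\nu$ be any absolutely continuous probability measures on $\mathbb R^d$, and let $\varepsilon>0$. There is a finite network $\hat v(x)=W_2\tanh(W_1x+b)$ whose time-one flow pushes $\mu$ to within $\varepsilon$ of $\nu$ in total variation.

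**Corollary 2 (Other domains).** Under Assumptions 1 and 2, a solution exists on every open convex subset of $\mathbb R^d$. On every complete connected Riemannian manifold, a solution exists on an open subset of full measure.

**Remark 1 (Flow matching without time input).** Let $(\varrho_t,v_t)$ be a smooth solution of the continuity equation joining $\mu$ to $\nu$. Then $J=\int_0^1\varrho_tv_t\,dt$ is a flux, and the pointwise least-squares fit to $v_t$ by a time-independent field is $J/\int_0^1\varrho_t\,dt$. Dropping the time input therefore gives the orbits of a flux, but nothing forces the speed to come from a clock.

**Remark 2 (Growth).** Theorem 3 cannot provide a globally Lipschitz field in general. The flow of such a field is Lipschitz, so it maps a Gaussian to a sub-Gaussian law. Our fields are globally Lipschitz on spheres and in the compactly supported case.

## 6 Conclusion

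In dimension at least two, removing time conditioning does not reduce the set of smooth positive densities that a smooth flow can generate. This is a statement about representation. We give no bound on network size and no training guarantee, and our fields need not be gradients. Quantitative bounds, gradient fields, and everywhere smooth solutions on general closed manifolds are left open.

## References

- Álvarez-López, A., Hadj Slimane, A., and Zuazua, E. Interplay between depth and width for interpolation in neural ODEs. *Neural Networks*, 2024.
- Balcerak, M., et al. Energy matching: unifying flow matching and energy-based models for generative modeling. 2025.
- Bonatti, C., Crovisier, S., Vago, G., and Wilkinson, A. Local density of diffeomorphisms with large centralizers. *Ann. Sci. Éc. Norm. Supér.*, 2008.
- Bott, R. and Tu, L. *Differential Forms in Algebraic Topology*. Springer, 1982.
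- Chen, R. T. Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D. Neural ordinary differential equations. *NeurIPS*, 2018.
- Dacorogna, B. and Moser, J. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1990.
- De Nitti, N. and Fernández-Real, X. Optimal transport of measures via autonomous vector fields. arXiv preprint, 2024.
- Dupont, E., Doucet, A., and Teh, Y. W. Augmented neural ODEs. *NeurIPS*, 2019.
- Elamvazhuthi, K., Gharesifard, B., Bertozzi, A., and Osher, S. Neural ODE control for trajectory approximation of continuity equation. *IEEE Control Syst. Lett.*, 2022.
- Greene, R. E. and Shiohama, K. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Trans. AMS*, 1979.
- Hirsch, M. W. *Differential Topology*. Springer, 1976.
- Hornik, K. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.
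- Kopell, N. Commuting diffeomorphisms. In *Global Analysis*, AMS, 1970.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. Flow matching for generative modeling. *ICLR*, 2023.
- Mather, J. Commutators of diffeomorphisms. *Comment. Math. Helv.*, 1974.
- Michor, P. and Vizman, C. $n$-transitivity of certain diffeomorphism groups. *Acta Math. Univ. Comenianae*, 1994.
- Moser, J. On the volume elements on a manifold. *Trans. AMS*, 1965.
- Nijkamp, E., Hill, M., Zhu, S.-C., and Wu, Y. N. Learning non-convergent non-persistent short-run MCMC toward energy-based model. *NeurIPS*, 2019.
- Palis, J. Vector fields generate few diffeomorphisms. *Bull. AMS*, 1974.
- Ruiz-Balet, D. and Zuazua, E. Control of neural transport for normalising flows. *J. Math. Pures Appl.*, 2024.
- Sahraee-Ardakan, M., Delbracio, M., and Milanfar, P. The geometry of noise: why diffusion models don't need noise conditioning. arXiv:2602.18428, 2026.
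- Sternberg, S. Local $C^n$ transformations of the real line. *Duke Math. J.*, 1957.
- Sun, Q., Jiang, Z., Zhao, H., and He, K. Is noise conditioning necessary for denoising generative models? *ICML*, 2025.
- Wang, R. and Du, Y. Equilibrium matching: generative modeling with implicit energy-based models. 2025.
- Wang, Y., Xue, W., and Dixon, W. E. Energy generative modeling: a Lyapunov-based energy matching perspective. arXiv:2605.05530, 2026.
- Zhang, H., Gao, X., Unterman, J., and Arodz, T. Approximation capabilities of neural ODEs and invertible residual networks. *ICML*, 2020.

# Appendix

## A Proofs of Theoretical Results

### A.1 Standard Tools and Preliminary Lemmas

We use four standard results.

**(T1) Multiple transitivity** (Michor & Vizman, 1994). On a connected manifold of dimension at least two, a compactly supported isotopy carries any finite list of distinct points to any other such list of the same length.

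**(T2) Disc theorem and collars** (Hirsch, 1976, Chapter 8). Two orientation-preserving embeddings of a disjoint union of two closed $d$-balls in $\mathbb S^d$ differ by a diffeomorphism of $\mathbb S^d$. Two collars of the boundary of a compact manifold agree near the boundary, after a diffeomorphism that fixes the boundary pointwise.

**(T3) Compactly supported Poincaré lemma** (Bott & Tu, 1982, §4). On a manifold diffeomorphic to $\mathbb R^k$, $k\ge1$, a smooth compactly supported function of integral zero is the divergence of a smooth compactly supported field. For functions supported in a fixed compact set, the field is given by a linear operator that preserves smooth dependence on parameters, and it is supported in a fixed compact set.

**(T4) Noncompact Moser theorem** (Greene & Shiohama, 1979). Any two smooth positive probability densities on $\mathbb R^d$ are related by a diffeomorphism.

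*Proof of Lemma 1.* We have $\partial_t\rho_t+\operatorname{div}(\rho_t\cdot J/\rho_t)=0$. Hence $T_t^*\rho_t=\mu$, which proves the first claim.

The trajectories are reparametrized orbits of $J$:
$$T_t(x)=\phi^J_{\ell_t(x)}(x),\qquad \ell_t(x)=\int_0^t\frac{ds}{\rho_s(T_s(x))}.$$
Differentiating along $J$ gives $DT_t\,J=(1+J\ell_t)\,J\circ T_t$. The factor $1+J\ell_t$ equals $1$ at $t=0$ and at zeros of $J$. It cannot vanish elsewhere, because $DT_t$ is invertible. It is therefore positive.

Finally, in the coordinates of the third claim, $\partial_uj=\mu-\nu$. Along a trajectory, the derivative of $G+(1-t)j$ is thus $\rho_t\dot u-j=0$. Compare the times $0$ and $1$. ∎

The next lemma moves the positive and negative parts of $\sigma$ to prescribed places.

**Lemma 2 (Sorting).** Let $U$ be a connected open subset of $\mathbb R^d$ or $\mathbb S^d$, $d\ge2$, with $|\sigma|(U)<\infty$. Let $U_+,U_-\subset U$ be nonempty open sets and let $\varepsilon>0$. After deforming the pair by a compactly supported isotopy of $U$, we have
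$$\sigma^+(U\setminus U_+)<\varepsilon,\qquad \sigma^-(U\setminus U_-)<\varepsilon.$$

*Proof.* By the Vitali covering theorem, there are finitely many disjoint closed balls in $U$, each contained in $\{\sigma>0\}$ or in $\{\sigma<0\}$, whose complement in $U$ has $|\sigma|$-mass less than $\varepsilon$. By (T1), an isotopy moves their centers into $U_+$ or $U_-$, according to the sign. It does the same to sufficiently small concentric balls. Precede it by radial contractions of the original balls into these small ones, supported in disjoint, slightly larger balls. ∎

We will often use the following consequence. Let $U=(a,b)\times D$, with $D$ connected, and let
$$F(s)=F(a)+\sigma\big((a,s)\times D\big).$$

> **(S)** If $F(a)>0$ and $F(b)>0$, a deformation compactly supported in $U$ makes $F$ positive on $[a,b]$.

Indeed, take the first half of the cylinder as $U_+$ and the second as $U_-$. The values $F(a)$ and $F(b)$ are unchanged. We then have $F\ge F(a)-\varepsilon$ on the first half and $F\ge F(b)-\varepsilon$ on the second.

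The last lemma shows that, in a box where the log-ratio is monotone, its distribution is the only invariant of a pair.

**Lemma 3 (Equivalence of pairs).** Let $Q\subset\mathbb R^d$, $d\ge2$, be an open box, possibly unbounded, with first coordinate $y_1$. Let $(\mu,\nu)$ and $(\mu',\nu')$ be pairs on $Q$ that agree outside a compact set. Suppose that their log-ratios $R$ and $R'$ have positive $y_1$-derivative and equal $y_1$ outside a compact set. Suppose also that
$$\int_Q\big(f(R')\,\nu'-f(R)\,\nu\big)=0\quad\text{for every smooth }f. \tag{2}$$
Then a compactly supported diffeomorphism $H$ of $Q$ satisfies $H^*\mu'=\mu$ and $H^*\nu'=\nu$.

*Proof.* Replacing the first coordinate by $R$ defines a compactly supported diffeomorphism of $Q$, and likewise for $R'$. After applying these maps to the respective pairs, we may assume that $R=R'=y_1$.

Now $\nu-\nu'$ is compactly supported. By (2), its integral on every slice $\{y_1=z\}$ is zero. Applying (T3) on the slices gives a compactly supported field $Z$, tangent to them, with $\operatorname{div}Z=\nu-\nu'$. Its Moser map pulls $\nu'$ back to $\nu$ and preserves $y_1$. It therefore pulls $\mu'=e^{y_1}\nu'$ back to $\mu$. ∎

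### A.2 Failure on the Line

*Proof of Proposition 1.* Let $v_0$ be smooth, positive on $(0,1)$, and zero elsewhere. Let $\theta\in\mathbb R$ be a coordinate on $(0,1)$ in which $v_0=\partial_\theta$. Choose a nonzero $b\in C_c^\infty((0,1))$ with $|b'|<1$.

Define $T$ by $\theta\mapsto\theta+1+b(\theta)$ on the interval, and as the identity outside it. Near the endpoints, $T=\phi_1^{v_0}$. Hence $T$ is a smooth diffeomorphism. Let $\nu$ be the image under $T$ of the Gaussian $\mu$.

Suppose that a complete $C^1$ field $v$ carries $\mu$ to $\nu$. Its time-one map is increasing, so it equals $T$. On the line, fixed points of a time-one map are zeros of the field. Thus $v=0$ outside $(0,1)$, and $v'(0)=v'(1)=0$.

Write $v=a(\theta)v_0$ on the interval. Since $T$ preserves $v$,
$$a(\theta+1+b(\theta))=(1+b'(\theta))\,a(\theta).$$
So $a$ is $1$-periodic on $(-\infty,1]$ and on $[1,\infty)$. The identity $v'=a'(\theta)+a(\theta)v_0'$ shows that $a'\to0$ at $\pm\infty$. Hence $a$ is constant, and it is nonzero because $T$ is not the identity. This forces $b'=0$, a contradiction. ∎

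### A.3 Transport from a Single Source

*Proof of Theorem 1.*

**Making all balls lose mass.** Translate so that $\sigma>0$ on $\{|x|\le s_0\}$ for some $s_0>0$. Set $F(s)=\sigma(\{|x|<s\})$.

The measure $\sigma^-$ charges the complement of every ball. We can thus choose $s_0<r_1<r_2<\cdots\to\infty$ so that the shells $A_k=\{r_k<|x|<r_{k+1}\}$ satisfy
$$g_k:=\sigma^-(A_k)-|\sigma|(\{|x|\ge r_{k+1}\})>0.$$
Let $s_k$ be the middle radius of $A_k$. Apply Lemma 2 in each $A_k$, with $\varepsilon=g_k/3$, the inner half as $U_+$, and the outer half as $U_-$. Since $\sigma$ has total mass zero,
$$F(s_k)=-\sigma(\{|x|>s_k\})\ge g_k/3>0.$$
Now apply (S) in each shell $\{s_k<|x|<s_{k+1}\}$, $k\ge0$. In both rounds the supports are disjoint and locally finite, so the deformations define diffeomorphisms of $\mathbb R^d$. We have obtained $F>0$ on $(0,\infty)$, and $F(s)\to0$ as $s\to\infty$.

**The flux.** Use polar coordinates $(s,y)$ with reference volume $ds\,dy$. Let $m$ and $n$ be the densities of $\mu$ and $\nu$, and let $\bar n(s)=\int n(s,y)\,dy$. Take a smooth cutoff $\xi(s)\in[0,1]$, equal to $1$ near $0$ and to $0$ for $s\ge s_0$. Define
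$$j(s,y)=\xi(s)\int_0^s(m-n)(r,y)\,dr+(1-\xi(s))\,F(s)\frac{n(s,y)}{\bar n(s)}.$$
Then $j>0$ and $\int j\,dy=F$. Hence $m-n-\partial_sj$ has mean zero on each sphere, and it vanishes for small $s$. The field
$$J=j\,\partial_s+\nabla_y\Delta_y^{-1}(m-n-\partial_sj)$$
is therefore a flux. With the Euclidean reference volume, it equals $x\int_0^1\sigma(tx)t^{d-1}dt$ near the origin. It is thus smooth, and $DJ(0)$ is a positive multiple of the identity.

**Existence of the Moser map.** The radius increases along trajectories of $J/\rho_t$, so they cannot blow up backward in time. For $s\ge s_0$ and $t>0$, we have $\dot s\le j/(tn)=F/(t\bar n)$. Since $F'\ge-\bar n$,
$$\frac{d}{dt}\log F(s(t))\ge-\frac1t.$$
As $F$ tends to zero at infinity, no trajectory blows up at a positive time. The Moser map $T$ therefore exists.

**The speed.** We have $|T^{-1}(x)|<|x|$ for $x\ne0$, so $T^{-k}\to0$ locally uniformly. By Lemma 1, $DT(0)=\exp(\ell(0)DJ(0))$. Hence $\|DT^{-1}\|\le q<1$ on a small centered ball.

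On this ball, each derivative of $T^{-k}$ is $O(q^k)$. This follows by induction on the order: for an order at least two, the chain rule bounds the supremum norms $a_k$ by $a_{k+1}\le qa_k+Cq^{2k}$. The same decay then holds on every compact set.

Since $\kappa(0)=1$, the product
$$a(x)=\ell(0)\prod_{k\ge1}\kappa(T^{-k}(x))$$
converges in $C^\infty_{\rm loc}$ to a positive function. It satisfies $a\circ T=\kappa a$. Thus $T$ preserves the field $v=aJ$.

The time that $v$ takes to go from $x$ to $T(x)$ is
$$\tau(x)=\int_0^{\ell(x)}\frac{du}{a(\phi^J_u(x))}.$$
This function is continuous and $T$-invariant, and $\tau(0)=1$. Since $T^{-k}(x)\to0$, we get $\tau\equiv1$. So $\phi_1^v=T$. As $T$ is a bijection, every trajectory of $v$ extends by one unit of time in both directions, and $v$ is complete. ∎

### A.4 The Absorbing Source

We prove Proposition 2 in four steps. The first two construct the source and prove (a). The third makes the field smooth at the price of a small error in $\mu$. The fourth cancels this error.

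#### A.4.1 A Model Source

Let $\lambda=R(p)$ and $I=[\lambda-A,\lambda+A]$, where $0<A<\lambda/2$ is small. Choose a smooth bounded function $b$ that vanishes on $I$ and satisfies $(x_1-\lambda)b(x_1)>0$ outside $I$. On $\mathbb R\times\mathbb R^{d-1}$, define
$$v_0(x_1,x')=\Big(b(x_1),\ \frac{x_1}{d-1}\,x'\Big),\qquad \Sigma=I\times\{0\}.$$
This field is complete. Write $\phi=\phi_1^{v_0}$. The log-Jacobian of $\phi$ is a function $R_0(x_1)$, equal to $x_1$ on $I$. Fix an open interval $I'\supset I$ of positive numbers on which $R_0'>0$ and $|R_0-\lambda|<2A$.

Let $y''\mapsto e(y'')$ be a chart of $\mathbb S^{d-2}$ defined on an open box $Y''$. When $d=2$, omit $y''$ and take $e=1$. Put $Y=\operatorname{int}I\times Y''$ and $y=(y_1,y'')$. We use the coordinates
$$x_1=y_1,\qquad x'=\exp\Big(\frac{y_1\theta}{d-1}\Big)e(y''),\qquad (y,\theta)\in Q:=Y\times(-\infty,0).$$
In these coordinates $v_0=\partial_\theta$, and Lebesgue measure has density $c(y)e^{y_1\theta}$ with $c$ smooth and positive.

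We add a small bump to this density; it will provide the freedom needed in Appendix A.4.4. Fix $y^0\in Y$ with $y_1^0=\lambda$. Let $\xi$ be a smooth cutoff, compactly supported in the strip $S=Y\times(-2,-1)$ and equal to $1$ near $(y^0,-3/2)$. For constants $\epsilon,\gamma>0$, set
$$w_0=\epsilon\,(\theta+3/2)\,\xi,\qquad \nu_0=\gamma\, e^{w_0}dx,\qquad \mu_0=\phi^*\nu_0.$$
The log-ratio of this model pair is
$$R_0(x_1)+w_0\circ\phi-w_0.$$
Fix $\epsilon$ so small that this function has positive $x_1$-derivative on $I'\times\mathbb R^{d-1}$, and positive $y_1$-derivative on $Q$.

Choose $\delta>0$ and a small open box $Y'''$ around $(y^0)''$ such that $\xi=1$ near the closure of
$$\Gamma=\{|y_1-\lambda|<\delta,\ \ y''\in Y''',\ \ \epsilon|\theta+3/2|<\delta\}.$$
Let $K\subset Y$ be a closed box around $y^0$ whose first factor is $K_1=[\lambda-\delta/2,\lambda+\delta/2]$.

Finally, choose an ellipsoid
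$$B=\{(x_1-\lambda)^2/A_1^2+|x'|^2/A_2^2\le1\}\subset I'\times\mathbb R^{d-1}$$
whose interior contains $I\times\{|x'|\le1\}$, and hence $Q$. The field $v_0$ points outward on $\partial B$. Every orbit in $B\setminus\Sigma$ reaches $\partial B$: either $|x'|$ grows exponentially, or $x'=0$ and $x_1$ moves away from $I$. Let $O$ be the set of exit points of the orbits with $y\in\operatorname{int}K$.

#### A.4.2 Embedding the Model, and Proof of (a)

Near $p$, complete $z_1=R$ to a coordinate system. Then replace $z_2$ by a primitive, in $z_2$, of the density of $\nu$. This gives coordinates around $(\lambda,0)$ in which
$$R=z_1,\qquad \nu=dz.$$

The same two operations apply to the model on $I'\times\mathbb R^{d-1}$, taking first $\gamma=1$. They embed a neighborhood of $B$ in this normal form, with $|z_1-\lambda|<2A$ and the other coordinates bounded. Scaling these other coordinates by $\gamma^{1/(d-1)}$ gives the normal form for general $\gamma$. For $A$ and then $\gamma$ small, the image lies in the prescribed neighborhood of $p$.

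We henceforth identify the model near $B$ with the given pair, and absorb $\gamma$ into $c(y)$.

Define $J_0=\big(\int_0^1(\phi_t^{v_0})^*\nu_0\,dt\big)v_0$ in the model. Then
$$\operatorname{div}J_0=\int_0^1\partial_t(\phi_t^{v_0})^*\nu_0\,dt=\mu_0-\nu_0.$$
Parametrize the orbits through $\partial B$ by $v_0$-time $u$. In the notation of Lemma 1, $j(u)=G(u+1)-G(u)$. Backward Moser trajectories starting in $B$ stay in $B$, so they depend only on $J_0$. The identity $G\circ T=G+j$ gives $T^{-1}(u)=u-1$ on $B\setminus\Sigma$. Both maps fix $\Sigma$. This proves (a).

#### A.4.3 Changing the Clock Slowly

Let $v$ and $P$ be as in (b). On $Q$, the function $P$ is $1$-periodic in $\theta$ and vanishes for $y\notin K$. Moreover, $v=\partial_\theta/(1+\partial_\theta P)$.

Take a smooth $\beta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For large $N$, put
$$\Theta_N=\theta+\beta(\theta/N)P(y,\theta).$$
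The derivative $\partial_\theta\Theta_N$ is bounded below by a positive constant, and each derivative of $\Theta_N$ of positive order is bounded. These bounds are uniform in large $N$.

Define $v_N=\partial_\theta/\partial_\theta\Theta_N$ on $Q$, $v_N=0$ on $\Sigma$, and $v_N=v$ elsewhere. This field equals $v_0$ near $\Sigma$, so it is smooth on $\mathbb S^d\setminus\Sigma'$. It is complete, because it agrees with $v$ outside the compact set $B$ and its orbits cross $\partial B$ at most once.

Let $\phi_N$ be its time-one map. Then $v_N$ solves $(\mu_N,\nu)$, where $\mu_N=\phi_N^*\nu$. We now estimate the difference between $\mu_N$ and $\mu$.

By periodicity,
$$\Theta_N(y,\theta+1)-\Theta_N(y,\theta)-1=\Big[\beta\Big(\frac{\theta+1}N\Big)-\beta\Big(\frac\theta N\Big)\Big]P(y,\theta).$$
The right side is supported in $L_N=K\times[-2N-1,-N]$, and is $O(1/N)$ in every $C^k$ norm. By the implicit function theorem, for $\theta<-1$,
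$$\phi_N(y,\theta)=(y,\theta+1+\eta_N(y,\theta)),$$
where $\eta_N$ is supported in $L_N$ and $\|\eta_N\|_{C^k}=O(1/N)$ for each $k$.

Outside $L_N\cup\Sigma$, the map $\phi_N$ agrees with $\phi_1^v$. Hence $\mu_N=\mu$ outside $L_N$, including on $\Sigma$ by continuity. On $L_N$, the log-ratio of $(\mu_N,\nu)$ is
$$R_N=y_1(1+\eta_N)+\log(1+\partial_\theta\eta_N).$$
Thus $\|R_N-R\|_{C^2}=O(1/N)$, and $\partial_{y_1}R_N>0$ on $Q$ for large $N$.

For fixed $y''$ and $\theta\in[-2N-1,-N]$, the map $y_1\mapsto R_N$ is an increasing diffeomorphism equal to the identity outside $K_1$. Changing variables by this map gives
$$\int_Q\big(f(R_N)-f(R)\big)\nu=\int f(z)E_N(z)\,dz, \tag{3}$$
for a smooth function $E_N$ supported in $K_1$. On $L_N$, the density of $\nu$ is $c(y)e^{y_1\theta}$, with $y_1\ge\lambda/2$. Consequently,
$$\|E_N\|_{C^1}\le CN^2e^{-\lambda N/2}. \tag{4}$$
We also have
$$\int E_N(z)\,dz=0,\qquad \int e^zE_N(z)\,dz=0. \tag{5}$$
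The first identity is (3) with $f=1$. The second is (3) with $f=\exp$, since
$$\mu_N-\mu=\partial_\theta\int_{\theta+1}^{\theta+1+\eta_N}\nu(y,u)\,du$$
integrates to zero along each orbit.

#### A.4.4 Cancelling the Error

By Lemma 3, it suffices to restore the distribution of the log-ratio. We do so by changing the bump $w_0$, while keeping the field $v_N$ fixed.

Let $w-w_0$ be smooth and compactly supported in $\Gamma$. Define
$$\nu'=e^{w-w_0}\nu,\qquad \mu'=\phi_N^*\nu'.$$
By construction, $v_N$ solves $(\mu',\nu')$. This pair differs from $(\mu_N,\nu)$ only on $S$ and on the preceding strip $Y\times(-3,-2)$. On both strips, $\phi_N$ is the unit shift in $\theta$. The new log-ratio $R'$ equals $y_1-w$ on $S$, and $y_1+w(y,\theta+1)$ on the preceding strip.

After shifting the preceding strip onto $S$, the contribution of both strips to $\int f(R')\nu'$ is
$$\int_S\Xi_f(y_1,w)\,d\mathfrak m,\qquad \Xi_f(y_1,\omega)=f(y_1+\omega)+e^{y_1+\omega}f(y_1-\omega), \tag{6}$$
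where $d\mathfrak m=c(y)e^{y_1(\theta-1)}dy\,d\theta$. Expression (6) is nonlinear in $w$, but it is linear in the joint distribution of $(y_1,w)$ under $\mathfrak m$. We will prescribe this distribution.

First define
$$k(z)=-\int_{-\infty}^z(1-e^{u-z})E_N(u)\,du.$$
Then $k''+k'=-E_N$. By (5), $k$ is supported in $K_1$. By (4), $\|k\|_{C^3}\to0$ as $N\to\infty$.

On $\Gamma$, use $\omega=w_0\in(-\delta,\delta)$ as a coordinate in place of $\theta$. Fix smooth functions $\zeta_1$ and $\zeta$ of integral one, compactly supported in $K_1$ and $Y'''$ respectively. When $d=2$, take $\zeta=1$. Set
$$\psi(y_1,\omega)=e^{-(y_1+\omega)}\zeta_1(y_1+\omega)\,k(y_1-\omega),\qquad g=\partial_\omega(\partial_\omega-\partial_{y_1})\psi.$$
The function $g\zeta$ is compactly supported in $\Gamma$, tends to zero in $C^1$, and has integral zero on each $\omega$-line. For large $N$, the density
$$\mathfrak m'=\mathfrak m+g\,\zeta\;dy\,d\omega$$
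is therefore positive, and has the same mass as $\mathfrak m$ on each such line.

Let $h$ be the increasing rearrangement, on each line, that pushes $\mathfrak m$ to $\mathfrak m'$. It is a smooth compactly supported diffeomorphism of $\Gamma$ that preserves $y$. It tends to the identity in $C^1$.

We choose $w=w_0\circ h$. Then $w\to w_0$ in $C^1$, so $\partial_{y_1}R'>0$ on $Q$ for large $N$. A direct computation gives
$$\partial_\omega(\partial_\omega-\partial_{y_1})\Xi_f=2e^{y_1+\omega}(f''-f')(y_1-\omega).$$
Replacing $w_0$ by $w$ thus changes (6) by
$$\begin{aligned}
\iint g\,\Xi_f\,dy_1\,d\omega
&=2\iint\zeta_1(y_1+\omega)\,\big[k\,(f''-f')\big](y_1-\omega)\,dy_1\,d\omega\\
&=\int k\,(f''-f')\,dz=\int(k''+k')f\,dz=-\int fE_N\,dz.
\end{aligned}$$
This cancels (3) exactly.

The pairs $(\mu,\nu)$ and $(\mu',\nu')$ now satisfy all hypotheses of Lemma 3 on $Q$. Let $H$ be the resulting diffeomorphism, extended by the identity. The field $H^*v_N$ solves $(H^*\mu',H^*\nu')=(\mu,\nu)$ on $\mathbb S^d\setminus\Sigma'$, and equals $v$ outside $B$. This proves (b). ∎

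### A.5 Transport on Spheres

*Proof of Theorem 2.* If $\mu=\nu$, take $v=0$. Otherwise $R$ takes both signs. Each of the sets $\{R>0\}$ and $\{R<0\}$ contains a point where $dR\ne0$. If not, $R$ would be constant on a component of that set, and this component would be both open and closed.

Proposition 2 gives a source $(B_+,\Sigma_+,O_+,J_+)$ in $\{R>0\}$. Applying it to $(\nu,\mu)$ and reversing the fields gives a sink $(B_-,\Sigma_-,O_-,J_-)$ in $\{R<0\}$. Take the balls so small that
$$|\sigma|(B_+\cup B_-)<\tfrac12\sigma^+(\mathbb S^d). \tag{7}$$
Neither ball contains $x_0$. If no point $x_0$ is specified, ignore all instructions concerning it.

**Coordinates between the balls.** Let $D_+$ and $D_-$ be opposite closed hemispheres of $\mathbb S^{d-1}$. Parametrize $B_\pm$ by the unit ball so that $D_\pm$ is mapped into $O_\pm$. This can be arranged by composing with a Möbius transformation. A reflection preserving the hemisphere adjusts the orientation if necessary.

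By (T2), the closed region between the balls can be identified with
$$C=[0,1]\times\mathbb S^{d-1},$$
with coordinates $(s,y)$, so that $\{0\}\times D_+\subset O_+$ and $\{1\}\times D_-\subset O_-$. We use the reference volume $ds\,dy$ on $C$. By uniqueness of collars, we may assume that $J_\pm=j_\pm\partial_s$ near the respective ends, with $j_\pm>0$.

Call $[0,1]\times\partial D_+$ the *wall*. By (T1), we may assume that $x_0$ lies on it.

**Balancing each side of the wall.** For $D\in\{D_+,D_-\}$, put
$$a_D=\int_Dj_+(0,y)\,dy,\qquad b_D=\int_Dj_-(1,y)\,dy,\qquad F_D(s)=a_D+\sigma([0,s]\times D).$$
By the divergence theorem, the two numbers $a_D$ sum to $\sigma(B_+)$, and the two numbers $b_D$ sum to $-\sigma(B_-)$. Thus (7) gives
$$-\sigma^-(C)<b_{D_+}-a_{D_+}<\sigma^+(C).$$

Apply Lemma 2 in $\operatorname{int}C\setminus\{x_0\}$, with the two sides of the wall as target sets, in either order. One isotopy brings $\sigma([0,1]\times D_+)$ arbitrarily close to $\sigma^+(C)$. The other brings it arbitrarily close to $-\sigma^-(C)$. By continuity, some intermediate deformation gives $F_{D_+}(1)=b_{D_+}$. Since $\sigma$ has total mass zero, we then also have $F_{D_-}(1)=b_{D_-}$.

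Now apply (S) on each side of the wall. This makes both functions $F_D$ positive on $[0,1]$. All these deformations fix $x_0$ and a neighborhood of the two balls.

**A flux tangent to the wall.** Take cutoffs $\xi_\pm(s)\in[0,1]$, equal to $1$ near the respective ends. Their supports are disjoint and lie in the collars left unchanged above. On these collars, $\partial_sj_\pm=\sigma$ and $\int_Dj_\pm\,dy=F_D$. For a small constant $\varepsilon>0$, the function
$$\tilde j=\xi_+j_++\xi_-j_-+(1-\xi_+-\xi_-)\varepsilon$$
is positive and satisfies $\int_D\tilde j\,dy\le F_D$.

Let $\zeta_D\ge0$ be smooth, compactly supported in $\operatorname{int}D$, and of integral one. Define
$$j=\tilde j+\sum_D\Big(F_D-\int_D\tilde j\,dy\Big)\zeta_D.$$
Then $j>0$ and $\int_Dj\,dy=F_D$. The function $\sigma-\partial_sj$ therefore has integral zero on each hemisphere, and it vanishes for $s$ near $0$ and $1$.

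We solve $\operatorname{div}_yZ=\sigma-\partial_sj$ with $Z=0$ on the equator. First solve it near the equator by integrating along meridians, starting from the equator, and multiply the result by a cutoff. The remaining right side vanishes near the equator and still has integral zero on each hemisphere. Then apply (T3) in each open hemisphere. The procedure is linear, so $Z$ is smooth in $(s,y)$ and vanishes near both ends.

The field $j\partial_s+Z$ joins $J_+$ and $J_-$ into a global flux $J$. Let $T$ be its Moser map, and let $\mathcal U=\mathbb S^d\setminus(\Sigma_+\cup\Sigma_-)$. Every orbit in $\mathcal U$ crosses $C$ exactly once. Hence $\mathcal U\cong\mathbb S^{d-1}\times\mathbb R$, with the orbits as lines.

We regard $O_\pm$ as open sets of orbits. Since the wall is invariant, **the sets $O_+$ and $O_-$ cover all orbits, and the orbit of $x_0$ belongs to both.**

**Three clocks.** On $B_+\setminus\Sigma_+$, let $\Theta_+$ be the time of the model field, measured from $\partial B_+$. By Proposition 2(a), $\Theta_+\circ T^{-1}=\Theta_+-1$ there. The function $\ell$ has a positive minimum on the sphere, so every backward $T$-orbit in $\mathcal U$ enters $B_+$. The formula $\Theta_+=\Theta_+\circ T^{-k}+k$ thus extends $\Theta_+$ to a clock on $\mathcal U$. The sink similarly gives a clock $\Theta_-$.

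We define a third clock near the orbit of $x_0$. Use coordinates $(y,u)$ on $\mathcal U$ as in Lemma 1(3), with $x_0=(y_0,u_0)$. In these coordinates, write $J=j\partial_u$ and $j_0(y)=j(y,u_0)$. Near $x_0$ we have $\partial_uj=\sigma=0$, and hence
$$(G/j_0)\circ T=G/j_0+1\quad\text{near }x_0.$$
For $y$ near $y_0$, set $\Theta_0=G/j_0$ on the arc from $(y,u_0)$ to its image under $T$. Extend it by $\Theta_0\circ T=\Theta_0+1$. By the displayed identity, the extension is a smooth clock. It agrees with $G/j_0$ on a neighborhood of the closed arc from $x_0$ to $T(x_0)$.

Let $\chi_++\chi_-=1$ be a partition of unity on the space of orbits, subordinate to $O_+$ and $O_-$. Let $\chi_0$ be a cutoff on this space, equal to $1$ near the orbit of $x_0$. We take it supported in $O_+\cap O_-$ and in the domain of $\Theta_0$. Define the clock
$$\Theta=\chi_0\Theta_0+(1-\chi_0)(\chi_-\Theta_++\chi_+\Theta_-).$$
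By (1), it gives a solution $v$ on $\mathcal U$.

The function $\Theta-\Theta_+$ is $T$-invariant and vanishes on orbits outside $O_+$. So $v$ has the form required by Proposition 2(b) in $B_+$. Likewise, $\Theta-\Theta_-$ is $T$-invariant and vanishes outside $O_-$. So $-v$ has the required form in $B_-$, for the reversed pair.

**Stopping the flow near $x_0$.** Near the arc from $x_0$ to $T(x_0)$, we have $v=(j_0/\nu)\partial_u$, so $\operatorname{div}(\nu v)=0$. The densities
$$\varrho_t=(\phi^v_{1-t})^*\nu,\qquad 0\le t\le1,$$
solve the continuity equation for $v$ and join $\mu$ to $\nu$. They all equal $\nu$ on a small ball around $x_0$, which we take inside $\operatorname{int}C$.

On this ball, the $(d-1)$-form $\iota_v\nu$ is closed, so it equals $d\alpha$ for some form $\alpha$. Take a cutoff $\xi$, compactly supported in the ball and equal to $1$ near $x_0$. Define the field $X$ by $\iota_X\nu=d(\xi\alpha)$. Then $X=v$ near $x_0$, and $\operatorname{div}(\varrho_tX)=0$ for all $t$.

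The field $v-X$ is complete on $\mathcal U$, since it differs from $v$ only on a compact subset of $\operatorname{int}C$. The same densities $\varrho_t$ solve its continuity equation. By the method of characteristics, $v-X$ solves the pair on $\mathcal U$. It vanishes near $x_0$ and agrees with $v$ in both balls.

**Removing the singularities.** Apply Proposition 2(b) in $B_+$, with $\Sigma'=\Sigma_-$. Then apply it to the reversed pair and field in $B_-$, with $\Sigma'=\emptyset$. Each application leaves the field unchanged outside the corresponding ball. The result solves the pair on $\mathbb S^d$ and vanishes near $x_0$. ∎

### A.6 Euclidean Space and Consequences

*Proof of Theorem 3.* If $\{\nu>\mu\}$ is unbounded, apply Theorem 1. If $\{\mu>\nu\}$ is unbounded, apply it to $(\nu,\mu)$ and reverse the field.

Otherwise $\mu=\nu$ outside a compact set. By (T4) and stereographic projection, there is a diffeomorphism $\Psi:\mathbb S^d\setminus\{x_0\}\to\mathbb R^d$ such that $\Psi^*\nu$ is the normalized round volume. The density $\Psi^*\mu$ agrees with it near $x_0$, so both extend smoothly and positively to the sphere. Theorem 2 gives a solution vanishing near $x_0$. Its image under $\Psi$ is a compactly supported solution on $\mathbb R^d$. ∎

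*Proof of Corollary 1.* Smooth positive probability densities are dense in $L^1$ among probability densities, and pushforwards do not increase total variation. We may therefore suppose that Assumption 1 holds. Let $v$ be given by Theorem 3.

Networks with one hidden $\tanh$ layer are dense in $C^1$ on compact sets (Hornik, 1991). Choose such networks $v_k\to v$ in $C^1_{\rm loc}$. Each $v_k$ is bounded and smooth, hence complete. Continuous dependence for the ODE and its variational equation gives $\phi_1^{v_k}\to\phi_1^v$ in $C^1_{\rm loc}$.

The probability densities $(\phi_1^{v_k})^*\nu$ thus converge pointwise to $\mu$, and in $L^1$ by Scheffé's lemma. Total variation is invariant under diffeomorphisms, so the image of $\mu$ under $\phi_1^{v_k}$ converges to $\nu$. ∎

*Proof of Corollary 2.* A nonempty open convex set is diffeomorphic to $\mathbb R^d$. In a complete connected Riemannian manifold, the complement of the cut locus of a point is open, has full measure, and is diffeomorphic to $\mathbb R^d$. In both cases, apply Theorem 3 through this diffeomorphism. ∎
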